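# Marginal Regression for Clustered Competing Risks Data with Outcome-Dependent Cluster Size: The Minimax Rate for Every Size Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative cluster size is usually handled by weighting each subject by the inverse of the size of its cluster. This recovers the outcome distribution of a new subject in a typical cluster when size and outcomes are linked only through a cluster effect. It can fail when clusters also grow in response to the outcomes of their earlier members. We study independent and identically distributed clusters whose members form an infinitely exchangeable sequence in a recorded order of enrollment, with no restriction on how the size is determined. Error is measured from an oracle that knows the outcome distribution of each of the $n$ sampled clusters. We find the minimax rate, up to constants, for every $n$ and every cluster size distribution. The rate depends only on the size quantiles below level $n^{-1/2}$, that is, on roughly the $\sqrt n$ smallest clusters. It is attained, without knowledge of the size distribution, by truncating each cluster at a data-dependent point before weighting. The result covers every nontrivial bounded class of functions with a finite uniform entropy integral. Under standard regularity conditions, it extends to marginal proportional cause-specific hazards regression with causes of failure missing at random. With slightly stronger truncation and nondegenerate between-cluster variation, bootstrap confidence bands for the population parameters are asymptotically valid under every size mechanism. No estimator that ignores the order of enrollment is consistent throughout this model.

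*Keywords:* Clustered data; Competing risks; Informative cluster size; Minimax rate; Optional stopping.

## 1. Introduction

In multicenter studies, the number of patients at a center is often related to their outcomes. An unweighted analysis then gives large centers too much influence on conclusions about a typical center. The established remedies are within-cluster resampling (Hoffman et al., 2001) and inverse cluster size weighting (Williamson et al., 2003), which Cong et al. (2007) adapted to the Cox model. Zhou et al. (2021) combined these weights with the pseudolikelihood of Bakoyannis et al. (2020). This gave marginal regression and risk prediction for competing risks with missing cause of failure.

Our starting point is condition C7 of Zhou et al. (2021), under which the members of a cluster are identically distributed given its size. Their application concerns 31 HIV clinics, where better clinics are expected to be larger. If size and outcomes are linked only through the quality of the clinic, the condition holds. But a clinic may also lose referrals after a run of deaths. Selective referral is a long-standing explanation for associations between volume and outcome (Luft et al., 1987). Early outcomes then help determine the weight that they receive. The weighted estimator still describes a randomly chosen *enrolled* patient, but it no longer describes the risk faced by a *new* patient. In Section 3, all clinics are identical, a binary covariate has no effect, and the weighted estimate of its hazard ratio converges to $5/3$.

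Nevalainen et al. (2014) represent a cluster as an initial segment of a sequence and list latent and outcome-dependent sizes as separate mechanisms. They note that the second can destroy exchangeability of the observed members, and they also consider the estimator that keeps only the first member. Seaman et al. (2014) review the possible target populations. Bugni et al. (2022) and Yomakou et al. (2026) treat large clusters of informative size through cluster averages.

The bias of a stopped sample mean is also well studied (Chow and Robbins, 1965; Shin et al., 2021). When the stopping rule is known, it can be removed by conditioning the first observation on a sufficient statistic (Blackwell, 1947). Adusumilli et al. (2026) study empirical Bayes estimation across many adaptive experiments. Bonhomme et al. (2025) allow both unrestricted heterogeneity and unrestricted feedback, for panels of fixed length with a parametric outcome model. We are not aware of work that determines how much of a cluster can be used when its size depends in an unknown way on both a cluster effect and the realized outcomes.

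We answer this question for independent clusters with exchangeable members and a recorded order of enrollment. Let $H$ be the distribution function of the cluster size and $q(u)=\min\{m:H(m)\ge u\}$. We show that the minimax error, measured from an oracle that knows the distribution within each sampled cluster, is of order

$$
r_n(H)=\int_0^{1/\sqrt n}\min\left[1,\left\{\frac{\log\{e/(u\sqrt n)\}}{q(u)}\right\}^{1/2}\right]du. \tag{1}
$$

The constants depend on neither $n$ nor $H$. Unless $q$ falls steeply below level $n^{-1/2}$, (1) is of order $\{n\,q(n^{-1/2})\}^{-1/2}$. Thus the effective cluster size is about the size of the $\sqrt n$-th smallest cluster. Without feedback, inverse weighting achieves the harmonic mean size. The upper bound rests on a random truncation rule that is exactly unbiased for every exchangeable sequence. The lower bound uses feedback among identical clusters to imitate real differences among the smallest ones.

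## 2. Methodology

### 2.1 Notation and Assumptions

The record of a subject is $O=(X,\Delta,R,\Delta RC,Z,A)$. Here $X$ is the follow-up time, $\Delta$ is the failure indicator, $C\in\{1,\dots,k\}$ is the cause, and $R$ indicates that the cause is not missing. The covariates are $Z$ and the auxiliary variables are $A$. We write $Qf=\int f\,dQ$.

Cluster $i$ has a random distribution $P_i$, whose law $G$ is unspecified. Given $P_i$, the records $O_{i1},O_{i2},\dots$ of its successive potential members are independent draws from $P_i$. By de Finetti's theorem, this amounts to exchangeability of the infinite sequence. We observe a size $M_i\ge1$ and the first $M_i$ records, in order. Let $\mathbb P_{i,m}$ be the empirical distribution of the first $m$ records, and define

$$
P_0=E(P_i),\qquad \bar P_n=\frac1n\sum_{i=1}^nP_i .
$$

These are the laws of a new subject in a cluster chosen at random from the population and from the study, respectively. The second is also the estimate of $P_0$ available to an oracle that sees infinitely many members of each cluster.

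We call the size *static* if it is independent of the sequence given $P_i$. We call the mechanism a *feedback* mechanism if, for every $m$, $\Pr(M_i\le m\mid P_i,O_{i1},O_{i2},\dots)$ depends only on $P_i$ and the first $m$ records. Static sizes are a special case. The guarantees for our estimator require neither property, so $M_i$ may even depend on records that are never observed.

### 2.2 Estimation Approach

The marginal model specifies the cause-specific hazards under $P_0$ as $\exp(\beta_{0,l}^Tz)\,d\Lambda_{0,l}(t)$, $l=1,\dots,k$, for $t\in[0,\tau]$. Let $\pi_l(W,\gamma)$ be a multinomial logistic model for the cause of a failure, where $W$ is a known function of $(X,Z,A)$. Put

$$
w_l(\gamma)=\Delta\{R\,I(C=l)+(1-R)\pi_l(W,\gamma)\}.
$$

For a probability measure $Q$, let $\gamma(Q)$ solve $Q[\Delta R\{I(C=l)-\pi_l(W,\gamma)\}W]=0$ for $l<k$. Define

$$
S^{(r)}(t,\beta)=Q\{I(X\ge t)e^{\beta^TZ}Z^{\otimes r}\},\qquad N_l(t,\gamma)=Q\{w_l(\gamma)I(X\le t)\}.
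$$

With $\gamma=\gamma(Q)$, let $\beta_l$ solve

$$
Q\{w_l(\gamma)I(X\le\tau)Z\}-\int_0^\tau\frac{S^{(1)}(t,\beta)}{S^{(0)}(t,\beta)}\,dN_l(t,\gamma)=0. \tag{2}
$$

The cumulative hazards and cumulative incidence functions are

$$
\Lambda_l(t)=\int_0^t\frac{dN_l(s,\gamma)}{S^{(0)}(s,\beta_l)},\qquad
F_l(t;z)=\int_0^t\exp\Big\{-\sum_{l'}e^{\beta_{l'}^Tz}\Lambda_{l'}(s-)\Big\}e^{\beta_l^Tz}\,d\Lambda_l(s).
$$

Let $\theta(Q)$ collect all $\beta_l$, $\Lambda_l(t)$ and $F_l(t;z)$, for $t\le\tau$ and $z$ in a bounded set. Let $|\cdot|$ be the supremum over these coordinates. If the equations have no unique solution, $\theta(Q)$ is given an arbitrary value. The inverse cluster size weighted estimator of Zhou et al. (2021) is $\theta(n^{-1}\sum_i\mathbb P_{i,M_i})$.

Let $\mathcal F$ consist of the scalar components of

$$
\Delta R\{I(C=l)-\pi_l(W,\gamma)\}W,\quad \Delta RWW^T,\quad w_l(\gamma)I(X\le t)Z^{\otimes r},\quad I(X\ge t)e^{\beta^TZ}Z^{\otimes r},
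$$

for $r\le2$, $t\le\tau$, and $(\beta,\gamma)$ in the parameter space. We divide by a common constant so that these functions are bounded by one, and write $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$.

The proposed estimator has a tuning constant $\omega\ge1$, with default $\omega=1$.

1. Split the clusters in advance into folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a given cluster and $d=0,1,\dots$, let $\hat p_d$ be the fraction of clusters in the other fold with size less than $2^{d+1}$. Set
$$
t_d=\left\{32\log_+\frac{1}{\omega\sqrt n\,\hat p_d}\right\}^{1/2},
$$
where $\log_+=\max(\log,0)$, and $t_d=\infty$ if $\hat p_d=0$.

2. Call a single record *balanced*. Call a block of $2^{d+1}$ consecutive records balanced if both of its halves are balanced and their empirical distributions satisfy
$$
2^{d/2}\|\mathbb P_{\rm left}-\mathbb P_{\rm right}\|<t_d. \tag{3}
$$

3. Let $\tilde M_i$ be the largest power of two, not exceeding $M_i$, such that the first $\tilde M_i$ records form a balanced block. Define
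$$
\hat P_n=\frac1n\sum_{i=1}^n\mathbb P_{i,\tilde M_i},\qquad \hat\theta_n=\theta(\hat P_n).
$$

Thus $\hat\theta_n$ is the usual weighted estimator applied to truncated clusters. Balance is symmetric in the two halves of a block, so the rule would be exactly unbiased if the whole sequence were available. Bias arises only when a cluster ends before the rule stops. Inequality (3) limits the effect of the unseen records in that case, whatever the reason for the early end.

### 2.3 Finite-Sample and Asymptotic Properties

We use the following conditions. All proofs are in Appendix A.

- **C1.** The clusters $(P_i,M_i,O_{i1},O_{i2},\dots)$ are independent and identically distributed. Given $P_i$, the records are independent with law $P_i$. The size $M_i$ is a positive integer with distribution $H$.
- **C2.** $Z$ and $W$ are bounded by known constants, and $P_0(X\ge\tau)>0$.
- **C3.** Under $P_0$, the marginal hazards model holds with continuous $\Lambda_{0,l}$, and censoring is independent of the failure time and cause given $Z$. Moreover, $\Pr(C=l\mid R,\Delta=1,X,Z,A)=\pi_l(W,\gamma_0)$.
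- **C4.** The values $\beta_{0,l}$ and $\gamma_0$ are interior to known compact convex sets $\mathcal B$ and $\Gamma$. The matrix $P_0(\Delta RWW^T)$ is positive definite. At $(Q,\gamma)=(P_0,\gamma_0)$, the derivative in $\beta$ of the left side of (2) is negative definite on $\mathcal B$.

Call a class of functions *admissible* if it is pointwise measurable, is bounded by one, and has

$$
\mathcal J=\int_0^1\sup_Q\{1+\log N(\epsilon,\mathcal F,L_2(Q))\}^{1/2}d\epsilon<\infty,
$$

where $N$ is the covering number and $Q$ ranges over probability measures. The class in Section 2.2 is admissible. Its members are products of indicators of half-lines and bounded functions that are Lipschitz in a finite-dimensional parameter.

Write $\theta_0$ for the true parameter and $\bar\theta_n=\theta(\bar P_n)$ for the oracle. Since the oracle may be undefined when $\bar P_n$ is far from $P_0$, we evaluate an estimator $T$ of $\theta$ by

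$$
\ell(T)=\min\{1,|T-\bar\theta_n|\}\,I(\|\bar P_n-P_0\|\le\eta).
$$

For fixed $\eta>0$, the indicator equals one with probability tending to one.

**Theorem 1.** *Assume C1, and let $n\ge2$ and $\omega\ge1$.*

*(a) If the estimator is built from any admissible class $\mathcal F$, then*
$$
E\|\hat P_n-\bar P_n\|\le K\omega\,r_n(H),
$$
*where $K$ depends only on $\mathcal J$.*

*(b) Assume also C2–C4, and use the class of Section 2.2. There are $\eta>0$ and $K'<\infty$, depending only on $P_0$ and the regression model, such that $E\,\ell(\hat\theta_n)\le K'\omega\,r_n(H)$.*

In particular, $\hat\theta_n=\bar\theta_n+O_p\{r_n(H)\}$ when $\omega=1$. Since $r_n(H)\le n^{-1/2}$, the estimator is then $\sqrt n$-consistent for $\theta_0$ under every size mechanism.

The matching lower bound needs only a one-parameter family. Given a law $Q_0$ and a function $B$ with $|B|\le1$ and $Q_0B=0$, let $dQ_b=(1+bB)\,dQ_0$.

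**Theorem 2.** *For every $n$, every $H$ and every $\rho\in(0,1/2]$, there are two cluster laws satisfying C1, each with size distribution $H$ and with $P_i=Q_{b_i}$, $0\le b_i\le\rho$, such that the following holds. Under the first law, $b_i=0$ and the size follows a feedback mechanism. Under the second, the size is static. Every estimator $T$ has*
$$
E\Big|T-\frac1n\sum_{i=1}^nb_i\Big|\ge\frac{\rho}{100}\,r_n(H)
$$
*under at least one of them. The same is true with $E(b_i)$ as the target.*

The competing risks model contains such a family. Under $Q_0$, let the failure time be standard exponential, let $Z$ be uniform on $\{-1,1\}$, and let $C$ be uniform on $\{1,2\}$, all independent. Censoring and missingness may be added independently of these variables, subject to C2 and C4. Take $W=(1,Z)^T$ and $B=\Delta RZ(3-2C)$. Under $Q_b$ the two hazards are $(1\pm bz)/2$. Hence C3 holds, with

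$$
\beta_1=-\beta_2=\operatorname{artanh}b,\qquad F_1(t;z)=(1-e^{-t})(1+bz)/2,\quad z=\pm1. \tag{4}
$$

We call this the *benchmark family*. We take $\mathcal B$ and $\Gamma$ large enough for C4 to hold when $|b|\le1/2$.

**Corollary 1.** *Let $n\ge2$. Take suprema over cluster laws that satisfy C1 with size distribution $H$, or only over those among them with a feedback mechanism.*

*(a) For every admissible class containing a nonconstant function,*
$$
\inf_T\sup E\|T-\bar P_n\|\asymp r_n(H),
$$
*with constants depending only on the class.*

*(b) If $P_0$ is restricted to the benchmark family with $|b|\le1/2$, and $\eta$ is a sufficiently small constant, then $\inf_T\sup E\,\ell(T)\asymp r_n(H)$, with constants free of $n$ and $H$. This remains true for $\beta_1$ alone, and for $F_1(t;1)$ alone at a fixed $t\in(0,\tau]$.*

*(c) Along a sequence $H_n$, these minimax risks are $o(n^{-1/2})$ if and only if $H_n(m)=o(n^{-1/2})$ for every fixed $m$.*

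Part (c) says exactly when the oracle can be matched to first order. The clusters may grow arbitrarily slowly, but the expected number of clusters of any fixed size must be $o(\sqrt n)$.

For inference about $\theta_0$, we let $\omega$ grow so that the bias becomes negligible. Let $\hat\theta_n^*$ be computed from $n$ clusters drawn with replacement from the truncated clusters, without truncating again. For a set $\mathcal S$ of coordinates, let $c_n$ be the conditional $1-\alpha$ quantile of $\sup_{s\in\mathcal S}|\hat\theta_n^*(s)-\hat\theta_n(s)|$. Let $\phi_s$ be the influence function at $P_0$ of coordinate $s$ of $\theta$, as given by Lemma 3.

**Theorem 3.** *Assume C1–C4 with $G$ fixed, and let the size mechanism change arbitrarily with $n$. Suppose that $\omega=\omega_n\to\infty$ and that $\operatorname{Var}(P_i\phi_s)>0$ for some $s\in\mathcal S$. Then, for $0<\alpha<1$,*
$$
\Pr\{|\hat\theta_n(s)-\theta_0(s)|\le c_n\text{ for all }s\in\mathcal S\}\to1-\alpha .
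$$

This gives intervals for the regression coefficients and simultaneous bands for the cumulative hazard and incidence functions. By Theorem 1, the cost in rate is at most the factor $\omega_n$, which may diverge as slowly as desired.

If a fixed positive fraction of the clusters have size one, the estimator eventually keeps only the first member of every cluster. The next result explains why such a severe reduction can be necessary, even for first-order inference about $\theta_0$.

**Theorem 4.** *Consider a law satisfying C1 with static size, $M_i\ge m_0$, and $\Pr(M_i=m_0\mid P_i)\ge c>0$. Let $G'\ge(1-c/2)G$ be another law for $P_i$. Suppose that the distribution of the first $m_0$ records under $G'$ has a density $L\le1+c/2$ relative to their distribution under $G$. Then $G'$ can be paired with a feedback mechanism under which the entire observed cluster has likelihood ratio $L(O_{i1},\dots,O_{im_0})$ relative to the original law.*

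*Consequently, the first $m_0$ records of each cluster are sufficient for this family. When $m_0=1$, the family contains every population law $P_0'$ with $|dP_0'/dP_0-1|\le c/2$.*

Throughout this family, any estimator has the same distribution as some randomized estimator based on the first $m_0$ records. The remaining members and the cluster sizes add no information.

## 3. Comparison with Inverse Cluster Size Weighting

The comparisons in this section are analytical. Within-cluster resampling and weighted estimating equations treat a cluster as an unordered set of records. The next theorem shows that no such method can be consistent throughout the present model.

**Theorem 5.** *Consider the benchmark family without censoring or missing causes. Let $H$ give probability $1/2$ to each of $m$ and $2m$.*

*(a) For odd $m$, there is a feedback mechanism with $P_i=Q_0$ for all $i$, so that $\beta_{0,1}=0$, under which the inverse cluster size weighted estimator of $\beta_{0,1}$ converges in probability to a limit of at least $1/(7\sqrt m)$. For $m=1$, the limiting hazard ratio between $Z=1$ and $Z=-1$ is $5/3$.*

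*(b) For all $m$ and $n$, there are two laws with feedback mechanisms, satisfying C1–C4, such that every estimator $T$ that ignores the order within clusters has*
$$
E|T-\beta_{0,1}|\ge\frac1{36}\big[m\min\{m,\log(8n)\}\big]^{-1/2}
$$
*under at least one of them.*

For this size distribution, the proposed estimator is within $O_p\{(nm)^{-1/2}\}$ of the oracle. The bias in part (a) is larger by a factor of order $\sqrt n$, however large the clusters are.

If sizes are known to be static, the records are independent given all $(P_i,M_i)$. Symmetrization and the entropy bound in Appendix A then show that inverse weighting has error $O[\{E(M^{-1})/n\}^{1/2}]$ relative to the oracle. Table 1 compares this with (1).

**Table 1.** Orders of error relative to the oracle, for $m\ge2$ and $p\le1/2$.

| Size distribution | Upper bound, static size | Minimax rate, unrestricted size |
|---|---|---|
| Supported on $[m,2m]$ | $(nm)^{-1/2}$ | $(nm)^{-1/2}$ |
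| Uniform on $\{1,\dots,m\}$ | $\{\log m/(nm)\}^{1/2}$ | $\min(n^{-1/2},\,n^{-1/4}m^{-1/2})$ |
| $1$ with probability $p$, otherwise $m$ | $\{(p+1/m)/n\}^{1/2}$ | $\min(p,n^{-1/2})+(nm)^{-1/2}$ |

When sizes are comparable, protection against feedback costs only a constant factor. When they are widely dispersed, the cost can be a power of $n$.

## 4. Discussion

For independent clusters with exchangeable members and known enrollment order, marginal regression needs no assumption about how cluster sizes arise. The attainable accuracy relative to the oracle is $r_n(H)$. Because Theorem 1(a) holds for every admissible class, the same construction applies to other marginal parameters that are locally Lipschitz functionals of the outcome distribution. For the design of multicenter studies, (1) implies that enlarging centers already above the $n^{-1/2}$ size quantile does not improve this rate.

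Our assumptions are weaker than those of Zhou et al. (2021) with respect to cluster size, but stronger with respect to dependence. Infinite exchangeability excludes negative within-cluster correlation and calendar trends. With staggered entry, administrative censoring can be made common to all subjects by keeping those enrolled at least $\tau$ before the database closed and ending follow-up at $\tau$. These subjects form an initial segment of the cluster, so the theory applies provided that the segment is nonempty.

Competition between clinics may make their sizes dependent. If $H$ is known and $\hat p_d$ is replaced by $H(2^{d+1}-1)$, the proof of Theorem 1 uses only the independence of the sequences and the marginal law of each size. The same bound then holds for arbitrarily dependent sizes. We have not proved an adaptive version of this statement. We have also not optimized the constants or studied the estimator by simulation.

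## Appendix A. Proofs

We abbreviate van der Vaart and Wellner (1996) as VW, and omit the index $i$ when discussing one cluster. Put $a=n^{-1/2}$. The symbol $\lesssim$ hides a constant depending only on $\mathcal J$. In Lemma 3 and its applications, the constant may also depend on the quantities in C2 and C4.

We use the following form of Dudley's entropy bound (VW, Corollary 2.2.8). Suppose a separable process indexed by $\mathcal F\cup\{0\}$ vanishes at $0$ and has sub-Gaussian increments with variance proxy $\sigma^2Q(f-g)^2$, for a probability measure $Q$. Then its expected absolute supremum is $\lesssim\sigma$. Since $\{\nu(f-g)\}^2\le\nu(f-g)^2$ for a probability measure $\nu$, symmetrization gives

$$
E\Big\|\frac1m\sum_{j=1}^m(\nu_j-E\nu_j)\Big\|\lesssim m^{-1/2} \tag{A.1}
$$

for any independent random probability measures $\nu_j$.

### A.1 Proof of Theorem 1

By a randomized probability integral transform, each cluster may be given a uniform variable $V$ with $M=q(V)$. Let $p_d=H(2^{d+1}-1)$, so that $M<2^{d+1}$ if and only if $V\le p_d$. Then

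$$
\sum_{d\ge0}2^{-d/2}\min(p_d,a)=\int_0^a\sum_{d:\,q(u)<2^{d+1}}2^{-d/2}\,du\lesssim\int_0^a q(u)^{-1/2}du\le r_n(H). \tag{A.2}
$$

Define $D_d=\mathbb P_{2^d}-\mathbb P_{2^{d+1}}$. The statistic in (3) for the first $2^{d+1}$ records is $Y_d=2^{d/2+1}\|D_d\|$. By (A.1), $E(Y_d\mid P)\le K$. Changing one record changes $Y_d$ by at most $2^{1-d/2}$, so the bounded differences inequality gives $\Pr(Y_d\ge K+x)\le e^{-x^2/4}$. Since $(t-K)_+^2\ge t^2/2-K^2$,

$$
\Pr(Y_d\ge t)\lesssim e^{-t^2/8},\qquad t\ge0. \tag{A.3}
$$

Fix a fold and condition on the other one. The thresholds are then fixed, and they vanish for large $d$. Let $\mathcal A_d$ be the event that the first $2^{d+1}$ records of the full sequence are balanced. These events decrease in $d$. Let $\nu^\infty$ be the empirical distribution of the longest balanced initial block of the full sequence, and let $\nu=\mathbb P_{\tilde M}$. With $J=\lfloor\log_2M\rfloor$,

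$$
\nu^\infty=\mathbb P_1-\sum_{d\ge0}D_dI(\mathcal A_d),\qquad \nu-\nu^\infty=\sum_{d\ge J}D_dI(\mathcal A_d). \tag{A.4}
$$

Dyadic telescoping of this kind is familiar from multilevel Monte Carlo (Giles, 2008).

**Lemma 1.** *For fixed thresholds, $E(\nu^\infty\mid P)=P$ and $\nu^\infty-P=\sum_{d\ge0}D_dI(\mathcal A_d^c)$.*

*Proof.* Interchanging the two halves of the first $2^{d+1}$ records preserves their conditional law and the event $\mathcal A_d$, and changes the sign of $D_d$. Each term in the first sum of (A.4) therefore has conditional mean zero. By (A.1), $\mathbb P_1-P=\sum_dD_d$, with $\sum_dE\|D_d\|<\infty$. Substitution in (A.4) gives the second claim. ∎

**Lemma 2.** *For fixed thresholds, with the sum taken over one fold,*
$$
E\Big\|\sum_iD_{id}I(\mathcal A_{id}^c)\Big\|\lesssim\sqrt n\,2^{-d/2}\Pr(\mathcal A_d^c)^{1/4}.
$$

*Proof.* Draw independent uniform signs $\xi_{ij}$, $j\le2^d$, and interchange $O_{ij}$ and $O_{i,j+2^d}$ when $\xi_{ij}=-1$. This preserves the law of the sequences. Condition on the original records. Let $I_i$ indicate that the rearranged block is not balanced, and let $\varpi_i$ be the conditional probability of that event.

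For $f,g\in\mathcal F\cup\{0\}$, the rearranged value of $D_{id}(f-g)$ is

$$
U_i=2^{-d-1}\sum_{j\le2^d}\xi_{ij}\{(f-g)(O_{ij})-(f-g)(O_{i,j+2^d})\}.
$$

This is sub-Gaussian with variance proxy $\sigma_i^2=2^{-d}\mathbb P_{i,2^{d+1}}(f-g)^2$. Hence $E\exp\{U_i^2/(4\sigma_i^2)\}\le\sqrt2$.

Reversing all the signs in cluster $i$ interchanges the two halves and leaves $I_i$ unchanged. Thus $U_i$ is still symmetric given $I_i=1$. With $\lambda_i=\log(e/\varpi_i)$, Jensen's inequality gives

$$
E\big[\exp\{U_i^2/(4\sigma_i^2\lambda_i)\}\mid I_i=1\big]\le(\sqrt2/\varpi_i)^{1/\lambda_i}\le e .
$$

So, given $I_i=1$, the variable $U_i$ is centered and sub-Gaussian with variance proxy a universal multiple of $\sigma_i^2\lambda_i$.

Now condition on all the $I_i$. The clusters remain independent. Apply the entropy bound with $Q$ proportional to $\sum_iI_i\lambda_i\mathbb P_{i,2^{d+1}}$. The conditional expected norm is $\lesssim2^{-d/2}(\sum_iI_i\lambda_i)^{1/2}$. Finally, $x\log(e/x)\le2\sqrt x$ on $[0,1]$, so $E(I_i\lambda_i)\le2\Pr(\mathcal A_d^c)^{1/2}$. Another application of Jensen's inequality completes the proof. ∎

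**Error with the full sequences.** Let $x_d=\min(1,\omega\sqrt n\,\hat p_d)$, so that $e^{-t_d^2/8}=x_d^4$. A block of length $2^{d+1}$ contains $2^{d-s}$ dyadic blocks of length $2^{s+1}$. By (A.3) and a union bound,

$$
\Pr(\mathcal A_d^c)\lesssim\sum_{s\le d}2^{d-s}x_s^4 .
$$

Lemmas 1 and 2 then give, conditionally on the other fold,

$$
E\Big\|\frac1n\sum_i(\nu_i^\infty-P_i)\Big\|\lesssim a\sum_{d\ge0}2^{-d/2}\sum_{s\le d}2^{(d-s)/4}x_s\lesssim a\sum_{s\ge0}2^{-s/2}x_s .
$$

Since $aE(x_s)\le\omega\min(a,p_s)$, the unconditional expectation is $\lesssim\omega r_n(H)$ by (A.2).

**Error from early stopping.** It remains to show that $E\|\nu-\nu^\infty\|\lesssim r_n(H)$. By (A.4),

$$
\|\nu-\nu^\infty\|\le\min\Big\{2,\sum_{d\ge J}2^{-d/2}\min(Y_d,t_d)\Big\}.
$$

Let $\mathcal E_d=\{\hat p_d<p_d/2\}$. This event is independent of the cluster under consideration. The other fold has at least $n/3$ clusters, so Chernoff's bound gives $\Pr(\mathcal E_d)\le e^{-np_d/24}$.

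For $d\ge J$ we have $p_d\ge V$. Outside $\mathcal E_d$, it follows that $t_d^2\le32\log_+(2a/V)$. On $\mathcal E_d$, we use $Y_d\le y_d+(Y_d-y_d)_+$, where $y_d^2=8\log(1/p_d)\le8\log(1/V)$. With $\Xi=\sum_{d\ge J}2^{-(d-J)/2}I(\mathcal E_d)$, we obtain

$$
\begin{aligned}
\|\nu-\nu^\infty\|\lesssim{}&\min\left[1,\Big\{\frac{\log_+(2a/V)}{q(V)}\Big\}^{1/2}\right]+\min\left[1,\Xi\Big\{\frac{\log(1/V)}{q(V)}\Big\}^{1/2}\right]\\
&+\sum_{d:\,p_d>0}2^{-d/2}(Y_d-y_d)_+I(\mathcal E_d).
\end{aligned}
$$

The first term has expectation at most $2r_n(H)$, by the substitution $V=2u$ and the inequality $q(2u)\ge q(u)$.

For the second term, $E(\Xi\mid V)\lesssim e^{-nV/24}$. By concavity, its expectation is at most a constant times

$$
\int_0^1\min\big[1,e^{-nu/24}\{\log(1/u)/q(u)\}^{1/2}\big]\,du .
$$

Put $u_0=n^{-3/4}$. For $u\le u_0$ we have $\log(1/u)\le3\log(a/u)$, so this range contributes at most $\sqrt3\,r_n(H)$. The remaining range contributes at most

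$$
(\log n)^{1/2}e^{-n^{1/4}/24}q(u_0)^{-1/2}\lesssim u_0\,q(u_0)^{-1/2}\le r_n(H).
$$

For the third term, (A.3) gives $E(Y_d-y_d)_+\lesssim p_d$. Also $p_de^{-np_d/24}\lesssim\min(p_d,a)$. Independence and (A.2) bound its expectation by a multiple of $r_n(H)$. Adding the contributions of the two folds proves part (a).

Part (b) requires the following properties of $\theta$.

**Lemma 3.** *Under C2–C4, $\theta(P_0)=\theta_0$. There is $\eta>0$ such that $|\theta(Q)-\theta(Q')|\lesssim\|Q-Q'\|$ for all probability measures within distance $2\eta$ of $P_0$.*

*There is also a continuous linear map $\dot\theta$ with the following property. If $Q_n$ are probability measures and $\sqrt n(Q_n-P_0)\to h$ in $\ell^\infty(\mathcal F)$, with $h$ uniformly $L_2(P_0)$-continuous, then $\sqrt n\{\theta(Q_n)-\theta_0\}\to\dot\theta h$. Each coordinate satisfies $\dot\theta_s(Q-P_0)=Q\phi_s$ for a bounded function $\phi_s$.*

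*Proof.* By C3, the logistic score vanishes at $(P_0,\gamma_0)$. For bounded $g$, C3 also gives

$$
P_0\{w_l(\gamma_0)I(X\le\tau)g(X,Z)\}=\int_0^\tau P_0\{g(t,Z)I(X\ge t)e^{\beta_{0,l}^TZ}\}\,d\Lambda_{0,l}(t).
$$

Thus the true parameters solve the defining equations at $P_0$. The solutions are unique by C4.

Consider left-continuous integrands and right-continuous integrators whose suprema and total variations are uniformly bounded. Integration by parts gives

$$
\sup_{t\le\tau}\Big|\int_0^t\mathsf A\,d\mathsf B-\int_0^t\mathsf A'\,d\mathsf B'\Big|\lesssim\|\mathsf A-\mathsf A'\|_\infty+\|\mathsf B-\mathsf B'\|_\infty. \tag{A.5}
$$

For any probability measure $Q$, the functions $S^{(r)}$ and $N_l$ have uniformly bounded variation in $t$. They are Lipschitz in $(Q,\beta,\gamma)$, uniformly in $t$. Near $P_0$, the function $S^{(0)}$ is bounded away from zero. By (A.5), the left side of (2) and its derivative in $\beta$ are Lipschitz in $(Q,\gamma)$, uniformly over $\mathcal B$.

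Near $P_0$, the logistic score is the gradient of a uniformly strongly concave function on $\Gamma$. Indeed, the $\pi_l$ are bounded away from zero and $Q(\Delta RWW^T)$ is uniformly positive definite. The score is close to zero at the interior point $\gamma_0$, so it has a unique root. Strong concavity makes this root Lipschitz in $Q$. The same argument applies to (2), by C4 and the preceding paragraph. Two more applications of (A.5) give the Lipschitz property for $\Lambda_l$ and $F_l$.

For differentiability, the Lipschitz property shows that $\beta_l(Q_n)-\beta_{0,l}$ and $\gamma(Q_n)-\gamma_0$ are $O(n^{-1/2})$. Pass to a subsequence along which their rescaled values converge. Taylor expansion in $(\beta,\gamma)$ and the continuity of $h$ then give uniform limits for the rescaled increments of $S^{(r)}$ and $N_l$.

The map $(\mathsf A,\mathsf B)\mapsto\int\mathsf A\,d\mathsf B$ is Hadamard differentiable on functions of uniformly bounded variation (VW, Lemma 3.9.17). Its derivative is $(h_1,h_2)\mapsto\int h_1\,d\mathsf B+\int\mathsf A\,dh_2$, where the last integral is defined by parts. The limits of the rescaled parameter increments therefore solve the linearized score equations. These equations are nonsingular by C4, so the limits do not depend on the subsequence and are continuous and linear in $h$. The chain rule handles $\Lambda_l$ and $F_l$.

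Each coordinate of $\dot\theta h$ is a linear combination of evaluations of $h$ and integrals of such evaluations against finite measures. Fubini's theorem gives the function $\phi_s$. ∎

Suppose that $\|\bar P_n-P_0\|\le\eta$. If $\|\hat P_n-\bar P_n\|\le\eta$, Lemma 3 applies. Otherwise $\ell(\hat\theta_n)\le1\le\|\hat P_n-\bar P_n\|/\eta$. In both cases $\ell(\hat\theta_n)\lesssim\|\hat P_n-\bar P_n\|$, and part (b) follows from part (a). ∎

### A.2 Proof of Theorem 2 and Corollary 1

We perturb a small fraction of the clusters by roughly the inverse square root of their size. The same scale appears in learning from untrusted batches (Qiao and Valiant, 2018). Here no record may be altered, and the size distribution must be exactly $H$.

For $0<u\le a$, define

$$
\delta(u)=\rho\min\big[1,\{\log(ea/u)/q(u)\}^{1/2}\big],\qquad L_u=\prod_{j\le q(u)}\{1+\delta(u)B(O_j)\},\qquad \psi(u)=(ea/u)^{1/4}.
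$$

Let $E_0$ denote expectation for independent $Q_0$ records. Then $E_0L_u=1$ and $E_0L_u^2\le\exp\{q(u)\delta(u)^2\}\le\psi(u)$. Direct integration and the monotonicity of $\delta$ give

$$
\int_0^{a/2}\psi(u)\,du\le1.1a,\qquad\int_0^{a/2}\delta(u)\,du\ge\rho\,r_n(H)/2.
$$

Put $\tilde L_u=L_uI\{L_u\le2\psi(u)/a\}$ and $\Upsilon=\int_0^{a/2}(\tilde L_u-E_0\tilde L_u)\,du$. We have

$$
0\le1-E_0\tilde L_u\le a/2,\qquad |\Upsilon|\le2.2,\qquad (E_0\Upsilon^2)^{1/2}\le1.1a. \tag{A.6}
$$

The first bound follows from the second moment of $L_u$, and the second from the truncation. The third follows from Minkowski's inequality and $\psi\ge1$.

**The first law.** Set $P=Q_0$. Given the sequence, draw $V$ from the density

$$
g_0(u)=\begin{cases}1+(\tilde L_u-E_0\tilde L_u)/5,&0<u\le a/2,\\ 1-\Upsilon/\{5(1-a/2)\},&a/2<u<1,\end{cases}
$$

and let $M=q(V)$. By (A.6), $g_0$ is positive, and it integrates to one. Since $E_0g_0(u)=1$, the variable $V$ is uniform and $M$ has distribution $H$.

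In both ranges, $g_0(u)$ depends only on the first $q(u)$ records. Hence $\int_0^{H(m)}g_0(u)\,du$ depends only on the first $m$ records, and the mechanism is a feedback mechanism.

**The second law.** Draw $V$ uniformly and put $M=q(V)$. If $V\le a/2$, set $b=\delta(V)$ with probability $1/5$. In all other cases set $b=0$. Then draw the records independently from $Q_b$. This size is static.

**Distance between the laws.** Revealing $V$ can only help the estimator. Relative to $du\,Q_0^{\otimes q(u)}$, the observed cluster has density $g_0$ under the first law. Under the second it has density

$$
g_1=1+I(u\le a/2)(L_u-1)/5 .
$$

Bound $(\sqrt{g_0}-\sqrt{g_1})^2$ by $|g_0-g_1|$ for $u\le a/2$, and by $(g_0-1)^2$ otherwise. By (A.6),

$$
\int(\sqrt{g_0}-\sqrt{g_1})^2\le\frac a2\cdot\frac a5+\frac{2(1.1a)^2}{25}\le\frac1{5n}.
$$

For any $n'\le n$, the Hellinger affinity of the $n'$-fold products is therefore at least $0.9$. The Cauchy–Schwarz inequality gives

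$$
\int\min(g_0^{\otimes n'},g_1^{\otimes n'})\ge0.9^2/2\ge2/5. \tag{A.7}
$$

**The risk.** Under the second law, with expectation $E_1$, the posterior mean of $b_i$ is $\mu_i=I(u\le a/2)\delta(u)L_u/(5g_1)$, evaluated at cluster $i$. Write $\bar b_n$ and $\bar\mu_n$ for the averages. Jensen's inequality, the triangle inequality and symmetry give

$$
\begin{aligned}
E_0|T|+E_1|T-\bar b_n|&\ge\int\bar\mu_n\min(g_0^{\otimes n},g_1^{\otimes n})\\
&\ge\int\mu_1\min(g_0,g_1)\cdot\int\min(g_0^{\otimes(n-1)},g_1^{\otimes(n-1)}).
\end{aligned}
$$

When $u\le a/2$ and $L_u=\tilde L_u$, we have $g_0\ge g_1$. Consequently

$$
\int\mu_1\min(g_0,g_1)\ge\frac15\int_0^{a/2}\delta(u)E_0\tilde L_u\,du\ge\frac{\rho\,r_n(H)}{20}.
$$

By (A.7), the sum of the two risks is at least $\rho r_n(H)/50$. For the population target, the two values of $E(b_i)$ differ by at least $\rho r_n(H)/10$, and (A.7) applies directly. This proves Theorem 2. ∎

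**Proof of Corollary 1.** The upper bounds follow from Theorem 1 with $\omega=1$. The constants of Lemma 3 are uniform over the benchmark laws with $|b|\le1/2$, since the bounds in C2 and C4 are uniform there.

For (a), choose $f\in\mathcal F$ and two points where it takes different values. Let $Q_0$ be uniform on these points and let $B=\pm1$ distinguish them. Then $Q_bf$ is a nonconstant affine function of $b$, and Theorem 2 applies.

For (b), take $\rho=\min(\eta,1/2)$. Under both laws, $\bar P_n=Q_{\bar b_n}$ and $\|\bar P_n-P_0\|\le\eta$. By (4), $b$ is a Lipschitz function of $\beta_1$, and also of $F_1(t;1)$. Apply this function to the estimator, project the result onto $[0,\rho]$, and use Theorem 2.

For (c), let $q_n$ be the quantile function of $H_n$. Then

$$
\sqrt n\,r_n(H_n)=\int_0^1\min\big[1,\{\log(e/v)/q_n(v/\sqrt n)\}^{1/2}\big]\,dv .
$$

The integrand is bounded and nonincreasing in $v$. The integral therefore tends to zero if and only if $q_n(v/\sqrt n)\to\infty$ for every $v\in(0,1)$. Since $q_n(u)>m$ exactly when $H_n(m)<u$, this is the stated condition. ∎

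### A.3 Proof of Theorem 3

**A limit theorem for random measures.** For each $n$, let $\nu_1,\dots,\nu_n$ be independent random probability measures with common mean $Q_n$. Suppose that $\sup_{f,g\in\mathcal F}|(Q_n-P_0)(f-g)^2|\to0$ and that the average of their covariance functions converges pointwise. Then $n^{-1/2}\sum_i(\nu_i-Q_n)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with uniformly $L_2(P_0)$-continuous paths.

This is an application of VW, Theorem 2.11.1. Its Lindeberg condition holds because the summands have norm $O(n^{-1/2})$. Its mean square continuity and random entropy conditions follow from admissibility and the inequality $\{\nu_i(f-g)\}^2\le\nu_i(f-g)^2$.

**Fixed thresholds and full sequences.** First let each fold use nonrandom thresholds that vanish for large $d$ and may change with $n$. Replace the truncated clusters by the measures $\nu_i^\infty$. By Lemma 1, these are independent with mean $P_0$. Their average covariance functions are bounded and equicontinuous on the totally bounded set $\mathcal F\times\mathcal F$. Every subsequence therefore has a further subsequence on which the covariances converge, and the limit theorem gives a Gaussian limit $\mathbb G$.

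Given the data, the bootstrap draws are independent random probability measures with mean $n^{-1}\sum_i\nu_i^\infty$. Apply (A.1) to the class $\{(f-g)^2/4\}$ and Chebyshev's inequality to the empirical covariances. The hypotheses of the limit theorem then hold in probability, with the same limiting covariance. By equicontinuity, they hold almost surely along a further subsequence. Hence the bootstrap process converges conditionally to $\mathbb G$.

By Lemma 3 and the delta method, both $\sqrt n(\hat\theta_n-\theta_0)$ and, conditionally in probability, $\sqrt n(\hat\theta_n^*-\hat\theta_n)$ converge to $\dot\theta\mathbb G$. Lemma 1 also gives $\operatorname{Var}(\nu_i^\infty\phi_s)\ge\operatorname{Var}(P_i\phi_s)$, so this limit is nondegenerate on $\mathcal S$. The supremum norm of a nondegenerate tight centered Gaussian process has a continuous distribution. The coverage thus tends to $1-\alpha$ along the subsequence, and hence along the whole sequence.

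This holds for every sequence of nonrandom thresholds. By conditioning, it also holds for thresholds that are independent of the records.

**Reduction to this case.** Choose $v_n=o(n^{-1/2})$ such that $nv_n\to\infty$ and $\omega_n\sqrt n\,v_n\to\infty$. With probability tending to one, in each fold the fraction of clusters with $V_i\le v_n$ is at least $1/(\omega_n\sqrt n)$. On this event, $t_d=0$ whenever $2^{d+1}>q(v_n)$. The remaining thresholds are functions of

$$
\mathcal V=\{\min(V_i,v_n):i\le n\}.
$$

Moreover, every cluster with $V_i>v_n$ has $\mathbb P_{i,\tilde M_i}=\nu_i^\infty$.

Construct a second sample using independent Bernoulli$(v_n)$ variables $\zeta_i$:

- If $\zeta_i=1$, draw a new cluster conditionally on $V\le v_n$.
- If $\zeta_i=0$ and $V_i\le v_n$, draw a new cluster conditionally on $V>v_n$.
- Otherwise keep cluster $i$.

Given $\mathcal V$, these clusters are independent with the original law. The second sample is therefore independent of $\mathcal V$, and the previous step applies to it with the thresholds determined by $\mathcal V$.

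The samples differ in $O_p(nv_n)=o_p(\sqrt n)$ clusters. With common resampling indices, the bootstrap samples also differ in $o_p(\sqrt n)$ places. The estimated measures thus differ by $o_p(n^{-1/2})$, and by Lemma 3 so do the parameter estimates. Since every subsequential limit of the supremum has a continuous distribution, the limiting coverage is unchanged. ∎

### A.4 Proof of Theorem 4

Let $s(P)=\Pr(M>m_0\mid P)\le1-c$ under the original law, and write $y$ for the first $m_0$ records. Under $G'$, continue beyond $m_0$ with probability

$$
s'(P,y)=s(P)\,L(y)\,\frac{dG}{dG'}(P)\le\frac{(1-c)(1+c/2)}{1-c/2}\le1 .
$$

After continuing, draw $M$ from its original conditional law given $P$ and $M>m_0$. This is a feedback mechanism.

On $\{M>m_0\}$, the joint measure of $(P,y)$ is

$$
G'(dP)\,P^{\otimes m_0}(dy)\,s'(P,y)=L(y)\,G(dP)\,P^{\otimes m_0}(dy)\,s(P).
$$

The conditional law of the size and the later records is unchanged. The likelihood ratio on this event is therefore $L(y)$.

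The total law of $y$ is also multiplied by $L(y)$. By subtraction, the likelihood ratio on $\{M=m_0\}$ is $L(y)$ as well. Sufficiency follows from the factorization theorem.

When $m_0=1$, take $G'=(1-c/2)G+(c/2)\delta_{P''}$, where $\delta_{P''}$ is the point mass at the probability measure $P''=\{P_0'-(1-c/2)P_0\}/(c/2)$. This has population law $P_0'$. ∎

### A.5 Proof of Theorem 5

In the uncensored benchmark family, $B=\pm1$ has mean $b$ and is independent of $(X,Z)$. The record is a function of $(X,Z,B)$. Let $\bar B_j$ be the mean of the first $j$ values of $B$ in a cluster.

**(a)** Take $b=0$. Set $M=m$ if $\bar B_m>0$, and $M=2m$ otherwise. Then $E(\mathbb P_M)=Q_{b^*}$, where

$$
b^*=E\{\bar B_mI(\bar B_m>0)\}+\tfrac12E\{\bar B_mI(\bar B_m<0)\}=\tfrac14E|\bar B_m| .
$$

Hölder's inequality, with $E\bar B_m^2=1/m$ and $E\bar B_m^4\le3/m^2$, gives $E|\bar B_m|\ge(3m)^{-1/2}$. By (A.1), Lemma 3 and (4), the weighted estimator converges to $\operatorname{artanh}b^*\ge1/(7\sqrt m)$. For $m=1$ we have $b^*=1/4$, and the hazard ratio is $(1+b^*)/(1-b^*)=5/3$.

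**(b)** Let

$$
\kappa=\max\left[\frac12,\Big\{\frac{m}{2\log(8n)}\Big\}^{1/2}\right]\le\frac m2 .
$$

Under the first law, $b$ is uniform on $(-1,1)$. The cluster stops at $m$ with probability $\{1+\kappa(\bar B_m-b)\}/2$, projected onto $[0,1]$, and otherwise has size $2m$. By symmetry, each size has probability $1/2$. Here $E(b)=0$.

Under the second law, the size is static. The joint density of $(b,M)$ is $(1+2\kappa b/m)/4$ at $M=m$ and $(1-\kappa b/m)/4$ at $M=2m$. Each size again has probability $1/2$, and now $E(b)=\kappa/(6m)$.

Given $(M,\bar B_M)$, the unordered records have the same distribution under both laws. It therefore suffices to compare the laws of this pair. Let $f_j(x;b)=\Pr(\bar B_j=x\mid b)$. The identity $(x-b)f_j=(1-b^2)\partial_bf_j/j$ and integration by parts give

$$
\int_{-1}^1(x-b)f_j(x;b)\,db=\frac2j\int_{-1}^1b\,f_j(x;b)\,db .
$$

Apply this with $j=m$ and $j=2m$, using $E(\bar B_m\mid\bar B_{2m},b)=\bar B_{2m}$. It shows that the two laws of $(M,\bar B_M)$ would coincide if the stopping probability were not projected.

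When $\kappa=1/2$, the projection has no effect. Otherwise, Hoeffding's inequality bounds the $L_1$ distance between the two laws by

$$
E(\kappa|\bar B_m-b|-1)_+\le2\int_1^\infty e^{-x^2\log(8n)}\,dx\le\frac1{16n}.
$$

The total variation distance for $n$ unordered clusters is then at most $1/32$. The two values of $\beta_{0,1}$ differ by at least $\kappa/(6m)$. The larger of the two risks is therefore at least $\kappa/(18m)$, which implies the stated bound. ∎
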